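# Positive semidefinite intervals of rational matrix pencils with a parameter and the Lax conjecture over $\mathbb Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the positive semidefinite interval $I_\succeq(A+sC,B)$ can move with the parameter $s$ when $A,B,C$ are rational symmetric matrices. The answer comes from a rational form of the Lax conjecture. If $h\in\mathbb Q[x,y,z]$ is a hyperbolic form of degree $d$, monic in $z$, then $h^4=\det(xA+yC+zI)$ with rational symmetric matrices of order $4d$. No smoothness is assumed, and the exponents that work for every $h$ are exactly the multiples of four. The theorem extends to polynomial dependence on $s$, where its quadratic case is Pourchet's five squares theorem. It characterizes the plane regions swept out by rational intervals and represents each of them by matrices of order linear in its degree. We also show that a trust region subproblem, which is solved by one moving interval, cannot in general be solved by finitely many fixed ones.

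**Keywords:** Positive semidefinite interval; Matrix pencil; Hyperbolic polynomial; Rational determinantal representation; Generalized trust region subproblem

**MSC:** 15A22, 11E25, 14P99, 90C20, 90C22

## 1. Introduction

Write $\mathcal S^n(K)$ for the symmetric $n\times n$ matrices over a ring $K$. For $A,B\in\mathcal S^n(\mathbb R)$, Nguyen and Nguyen [15] read off the interval
$$I_\succeq(A,B)=\{\mu\in\mathbb R: A+\mu B\succeq0\}$$
from the eigenvalues of the pencil. They use it to locate the Lagrange multiplier of the generalized trust region subproblem (GTRS)
$$\lambda^*=\inf\{x^TAx+2a^Tx:\ x^TBx+2b^Tx+c\le0\}.\tag{1}$$

Exact computations start from rational data, and the pencil often carries a parameter. For instance, $\lambda^*$ is the last parameter value at which a certain interval is nonempty (see Section 3). We therefore study an inverse question. *Which polynomials can govern the endpoints of such a moving interval, and which regions*
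$$W(A,B,C)=\{(s,\mu)\in\mathbb R^2:\ \mu\in I_\succeq(A+sC,B)\}$$
*can it sweep out, when the matrices are rational?*

Call $p(s,\mu)$ *real rooted* if it is monic in $\mu$ and $p(s_0,\cdot)$ has only real zeros for every real $s_0$. Call a form $h(x,y,z)$ *hyperbolic* if $h(0,0,1)=1$ and $h(x_0,y_0,\cdot)$ has only real zeros for all real $x_0,y_0$. If $A(s)$ is a symmetric polynomial matrix, then $\det(A(s)+\mu I)$ is real rooted, and its largest zero is the left endpoint of $I_\succeq(A(s),I)$.

Over $\mathbb R$ the question is settled. Helton and Vinnikov [7] proved that every hyperbolic form equals $\det(xA+yC+zI)$ with real symmetric matrices, as Lax had conjectured; see [11]. Hanselka [6] extended this to all real rooted polynomials. Less is known over $\mathbb Q$. Krakowski [8] showed that over a field, some power of a real rooted polynomial is the characteristic polynomial of a symmetric matrix. Here this gives entries in $\mathbb Q(s)$. Bass, Estes and Guralnick [2] obtain entries in $\mathbb Q[s]$, with the conclusion that $p$ divides the characteristic polynomial. The closest result is due to Kummer, Naldi and Plaumann [9, Theorem 2.10]. If a rational hyperbolic curve of degree $d$ has no real singular point, they represent its hyperbolicity region by rational matrices of order $d(d+1)/2$, allowing an extra factor in the determinant. They also give a cubic for which order $d$ is impossible [9, Example 2.12].

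We remove both the smoothness assumption and the extra factor, and we make the order linear in $d$. Our results are as follows.

1. For every real rooted $p\in\mathbb Q[s,\mu]$ there is a symmetric matrix $A(s)$ over $\mathbb Q[s]$ with $\det(A(s)+\mu I)=p^4$ (Theorem 1). In particular, the Lax conjecture holds over $\mathbb Q$ for the fourth power of every hyperbolic form (Corollary 1).
2. The exponent $4$ can be replaced by $r$ in these statements if and only if $4$ divides $r$ (Theorem 2).
3. A region with interior points is swept out by a rational pencil exactly when it is the region of a real zero polynomial with rational coefficients. If $d$ is the least degree of such a polynomial, the least order of the matrices lies between $d$ and $4d$ (Theorem 3).
4. There is a trust region subproblem in two variables whose optimal value cannot be obtained by arithmetic and finitely many positive semidefinite intervals of any orders (Theorem 4).

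We follow the trace form construction of Bender [3] and Hanselka [6]. Over $\mathbb R$ it relies on halving the canonical class of a curve, which is not always possible over $\mathbb Q$. Our substitute is Lemma 4: over a $2$-adic field, the canonical class is a norm from every quadratic extension. We combine it with simultaneous real and $2$-adic approximation, an idea from Pourchet's work on sums of squares [17]. Benoist [4] has extended Pourchet's theorem to function fields of curves.

## 2. Constructing rational pencils with a prescribed interval

Until Theorem 1, let $p\in\mathbb Q[s,\mu]$ be irreducible and real rooted, of degree $d$ in $\mu$. Put $F=\mathbb Q(s)[\mu]/(p)$, and let $\theta\in F$ be the class of $\mu$. Let $X$ be the smooth projective curve over $\mathbb Q$ with function field $F$. It may become disconnected over a larger field.

The function $s$ defines a map $X\to\mathbb P^1$ of degree $d$. Let $R$ be its ramification divisor and $T$ the polar divisor of $s$. Then $R-2T=\operatorname{div}(ds)$ is a canonical divisor. We use the standard facts on differents, discriminants and Brauer groups of local fields in [18].

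The first lemma is known, and we include its short proof.

**Lemma 1** (cf. [6, Corollary 3.5])**.** *Above each point of $\mathbb P^1(\mathbb R)$ lie $d$ distinct points of $X(\mathbb C)$, all real. In particular, $R$ contains no real point.*

*Proof.* Let $\tau=s-s_0$ at a finite point $s_0$, and $\tau=1/s$ at infinity. Each zero of $p$ is a convergent Laurent series $\sum c_j\sigma^j$, where $\sigma^\nu=\tau$ for some $\nu\ge1$. Its value is real whenever $\tau$ is real. Taking $\sigma>0$ shows that $c_j\in\mathbb R$. Taking $\arg\sigma=\pi/\nu$ shows that $c_je^{\pi ij/\nu}\in\mathbb R$. Hence $c_j=0$ unless $\nu\mid j$. Thus $p$ splits into distinct linear factors over $\mathbb R((\tau))$, which is the assertion. ∎

We next consider norms of divisors. Let $k$ be a field of characteristic zero and $k'=k(\sqrt\delta)$ a quadratic field extension. Let $Y$ be a smooth projective curve over $k$, not necessarily connected. Put $Y'=Y\times_kk'$, and let $N$ denote the norm from $Y'$ to $Y$ on divisors and on functions.

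Call a closed point $P$ of $Y$ *split* if $\delta$ is a square in its residue field $k(P)$. A point above $P$ has norm $P$ if $P$ is split, and norm $2P$ otherwise. So a divisor is a norm exactly when its multiplicity is even at every nonsplit point.

**Lemma 2.** *Let $D$ be a very ample divisor on $Y'$ and $S$ a finite set of closed points of $Y$. There is an effective divisor $E\sim D$ such that $NE$ is reduced and avoids $S$. All points of $NE$ are then split.*

*Proof.* Regard $V=H^0(Y',\mathcal O(D))$ as a vector space over $k$. The curve $Y'\times_k\bar k$ consists of two copies of $Y_{\bar k}$. Hence $V\otimes_k\bar k=V_1\oplus V_2$, where $V_1,V_2$ are the spaces of sections of two very ample line bundles on $Y_{\bar k}$.

By Bertini's theorem, the members of a general pair $(v_1,v_2)$ have simple zeros, no common zero, and no zero above $S$. Since $k$ is infinite, $V$ is Zariski dense in $V\otimes_k\bar k$, so some $v\in V$ gives such a pair. Its zero divisor $E$ satisfies $(NE)_{\bar k}=\operatorname{div}v_1+\operatorname{div}v_2$. Finally, a reduced norm contains only split points. ∎

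We need the following duality theorem.

**Lemma 3** (Lichtenbaum [13])**.** *Let $Y$ be a smooth projective geometrically connected curve over a finite extension $k$ of $\mathbb Q_2$. The formula $\langle\beta,P\rangle=\operatorname{inv}_{k(P)}\beta(P)$ defines a pairing $\operatorname{Br}Y\times\operatorname{Pic}Y\to\mathbb Q/\mathbb Z$. It identifies $\operatorname{Br}Y$ with the group of continuous homomorphisms $\operatorname{Pic}Y\to\mathbb Q/\mathbb Z$.*

Here $\operatorname{Pic}^0Y$ is a compact $2$-adic Lie group and is open in $\operatorname{Pic}Y$. Thus $2\operatorname{Pic}Y$ is open, and every character of order two is continuous.

**Lemma 4.** *Let $Y$ and $k$ be as in Lemma 3, and let $k'=k(\sqrt\delta)$ be any quadratic extension. Then the canonical class $K_Y$ belongs to $N(\operatorname{Pic}Y')$.*

*Proof.* The group $N(\operatorname{Pic}Y')$ contains $2\operatorname{Pic}Y$. It therefore suffices to take a character $\chi:\operatorname{Pic}Y\to\frac12\mathbb Z/\mathbb Z$ that vanishes on norms and to show that $\chi(K_Y)=0$.

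By Lemma 3, $\chi=\langle\beta,\cdot\rangle$ for some $\beta\in\operatorname{Br}Y$. If $P'\in Y'$ lies above $P$, then
$$\langle\beta_{Y'},P'\rangle=[k(P'):k(P)]\,\langle\beta,P\rangle=\chi(NP')=0.$$
Lemma 3 for $Y'$ gives $\beta_{Y'}=0$. Over $k(Y)$, therefore, $\beta$ is the class of a quaternion algebra $(\delta,u)$ with $u\in k(Y)^\times$. Its residue at $P$ is the square class of $\delta^{\operatorname{ord}_Pu}$ in $k(P)$. This residue is trivial because $\beta\in\operatorname{Br}Y$. Hence $\operatorname{div}u=NE$ for a divisor $E$ on $Y'$.

Write $E$ as a difference of two very ample divisors and apply Lemma 2 to each in turn. This changes $E$ by some $\operatorname{div}w$. Replacing $u$ by $u\,Nw$ does not change $(\delta,u)$, so we may assume that
$$\operatorname{div}u=D_0-D_\infty,$$
where $D_0,D_\infty$ are nonzero disjoint reduced effective divisors consisting of split points.

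The map $u:Y\to\mathbb P^1$ is now unramified above $0$ and $\infty$. Let $R_u=\sum(e_P-1)P$ be its ramification divisor. At each point $P$ of $R_u$ the function $u$ is a unit, so $\beta(P)=(\delta,u(P))$. Since $K_Y\sim R_u-2D_\infty$, the projection formula for corestriction gives
$$\chi(K_Y)=\operatorname{inv}_k(\delta,\gamma),\qquad \gamma=\prod_{P\in R_u}N_{k(P)/k}\big(u(P)\big)^{e_P-1}.\tag{2}$$

We express $\gamma$ through discriminants. Let $\Delta(u)\in k[u]$ be the discriminant of a basis of the integral closure of $k[u]$ in $k(Y)$. It generates the norm of the different, so for some $\kappa\in k^\times$,
$$\Delta(t)=\kappa\prod_{P\in R_u}N_{k(P)/k}\big(t-u(P)\big)^{e_P-1}.$$
Its degree $\deg R_u=\deg K_Y+2\deg D_\infty$ is even. Hence $\gamma=\Delta(0)/\kappa$.

Let $L_0=\prod_{P\in D_0}k(P)$ and $L_\infty=\prod_{P\in D_\infty}k(P)$ be the algebras of the two fibres. Reduction modulo $u$ shows that $\Delta(0)$ equals $\operatorname{disc}(L_0/k)$ up to a square. A basis of the integral closure of $k[1/u]$ has discriminant $\Delta(u)\rho(u)^2$ for some $\rho\in k(u)^\times$. Evaluating it at infinity shows that $\kappa$ equals $\operatorname{disc}(L_\infty/k)$ up to a square.

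All points of the two fibres are split. Thus $L_0$ and $L_\infty$ are étale $k'$-algebras of the same dimension $\ell$. Up to squares, the tower formula gives
$$\operatorname{disc}(L_j/k)=\delta^{\ell}\,N_{k'/k}\operatorname{disc}(L_j/k'),\qquad j=0,\infty.$$
Their quotient $\gamma$ is therefore a norm from $k'$. By (2), $\chi(K_Y)=0$. ∎

We return to $X$. Let $\mathbb H=\mathbb Q\oplus\mathbb Q\mathbf i\oplus\mathbb Q\mathbf j\oplus\mathbb Q\mathbf k$ be the algebra of rational Hamilton quaternions. It is ramified only at $2$ and $\infty$. By the Albert–Brauer–Hasse–Noether theorem, $\mathbb H\otimes K\cong M_2(K)$ for a number field $K$ whenever $K$ has no real embedding and all its completions above $2$ have even degree over $\mathbb Q_2$.

**Lemma 5.** *There are $\eta\in F^\times$ and $m\ge0$ such that $Z=\operatorname{div}\eta+R+2mT$ is effective and reduced, and*

*(i) $\eta$ is finite and positive at each real point of $X$ outside $T$;*

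*(ii) $\mathbb H\otimes\mathbb Q(P)\cong M_2(\mathbb Q(P))$ for each point $P$ of $Z$.*

*Proof.* Each connected component of $X_{\mathbb Q_2}$ is geometrically connected over its field of constants $k$, a finite extension of $\mathbb Q_2$. If $\sqrt{-1}\in k$, every divisor on this component is a norm from $X'=X_{\mathbb Q_2(\sqrt{-1})}$. Otherwise Lemma 4 applies with $\delta=-1$. Hence $R-2T\sim NE$ on $X_{\mathbb Q_2}$ for some divisor $E$ on $X'$.

The pullback $T'$ of $T$ to $X'$ is ample, and $NT'=2T$. Fix $m\ge 0$ such that $E+(m+1)T'$ is very ample. Then
$$R+2mT\sim N\big(E+(m+1)T'\big).\tag{3}$$
Put $V=H^0(X,\mathcal O(R+2mT))\subset F$. We define a real and a $2$-adic open condition on its elements. Zeros are always counted as zeros of sections of this line bundle.

The section $\eta_\infty=(1+s^2)^m$ vanishes only on $R$ and above $s=\pm\sqrt{-1}$. By Lemma 1 it has no real zero. Since $X(\mathbb R)$ is compact, the set
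$$U_\infty=\{\eta\in V\otimes\mathbb R:\ \eta/\eta_\infty>0\text{ on }X(\mathbb R)\}$$
is open and nonempty.

Let $U_2\subset V\otimes\mathbb Q_2$ consist of the sections whose zero scheme is finite and reduced and contains only points of even degree over $\mathbb Q_2$. By (3) and Lemma 2, $U_2$ is nonempty. Being finite and reduced is a Zariski open condition. The remaining condition says that there is no zero in $X(k)$ for any extension $k/\mathbb Q_2$ of odd degree at most $\deg(R+2mT)$. There are finitely many such fields, and each $X(k)$ is compact. Thus $U_2$ is open.

By weak approximation, some $\eta\in V$ lies in both $U_\infty$ and $U_2$. It satisfies (i), and its zero divisor $Z$ is reduced. For $P\in Z$, the field $\mathbb Q(P)$ has no real embedding and no completion of odd degree over $\mathbb Q_2$. This proves (ii). ∎

The last ingredient removes the parameter from a Gram matrix.

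**Lemma 6** (Harder, Djoković [5]; see [6, Theorem 1.2])**.** *If $G\in\mathcal S^n(\mathbb Q[s])$ has nonzero constant determinant, then $U^TGU$ is constant for some $U\in GL_n(\mathbb Q[s])$.*

The *real form* of a quaternion matrix is obtained by replacing each entry with the $4\times4$ matrix of left multiplication by it in the basis $1,\mathbf i,\mathbf j,\mathbf k$. The real form is symmetric exactly when the quaternion matrix is Hermitian.

**Theorem 1.** *Let $p\in\mathbb Q[s,\mu]$ be real rooted, of degree $d$ in $\mu$. There is $A(s)\in\mathcal S^{4d}(\mathbb Q[s])$ such that*
$$\det(A(s)+\mu I)=p(s,\mu)^4.$$
*It can be chosen as the real form of a $d\times d$ Hermitian matrix over $\mathbb H[s]$. If $p$ has total degree $d$, the entries of $A(s)$ have degree at most one.*

*Proof.* The monic irreducible factors of $p$ are real rooted, and we can take block diagonal sums. So assume that $p$ is irreducible, and keep the notation above.

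Let $O$ be the integral closure of $\mathbb Q[s]$ in $F$, and let $\mathfrak d$ be its different. The Dedekind domain $O$ is the coordinate ring of $X\setminus T$, and $\mathfrak d$ is the ideal of $R$ there. Choose $\eta$ as in Lemma 5. Then $\mathfrak b=\eta\mathfrak d$ is a squarefree ideal of $O$, and $\mathbb H$ splits over $O/\mathfrak p$ for every prime $\mathfrak p\mid\mathfrak b$.

Identify $\mathbb H\otimes F$ with $F^4$, with the usual dot product. Define
$$\phi(v,w)=\operatorname{Tr}_{F/\mathbb Q(s)}(\eta\;v\cdot w).$$
For $\xi\in\mathbb H$ we have
$$\phi(v\xi,w)=\phi(v,w\bar\xi),\qquad\phi(v\xi,v\xi)=|\xi|^2\phi(v,v).\tag{4}$$

**Step 1.** *A self-dual lattice.* Put $\Lambda=\mathbb H\otimes O=O^4$. For each $\mathfrak p\mid\mathfrak b$, choose a two-dimensional right ideal $J_{\mathfrak p}$ of $\Lambda/\mathfrak p\Lambda\cong M_2(O/\mathfrak p)$. Its elements have reduced norm zero, so $J_{\mathfrak p}$ is its own orthogonal complement. Let
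$$\Gamma=\{v\in\Lambda:\ v\bmod\mathfrak p\in J_{\mathfrak p}\text{ for all }\mathfrak p\mid\mathfrak b\}.$$

For an $O$-lattice $L\subset F^4$, write $L^\#=\{v:v\cdot L\subset O\}$. We claim that $\Gamma^\#=\mathfrak b^{-1}\Gamma$, and check this locally. At primes not dividing $\mathfrak b$, the lattice $\Gamma$ agrees with $\Lambda=\Lambda^\#$. At $\mathfrak p\mid\mathfrak b$, take a uniformizer $\pi$. The inclusion $\pi\Lambda\subset\Gamma$ gives $\Gamma^\#\subset\pi^{-1}\Lambda$. For $v\in\Lambda$, the vector $\pi^{-1}v$ lies in $\Gamma^\#$ exactly when $v\bmod\mathfrak p$ is orthogonal to $J_{\mathfrak p}$, that is, when $v\in\Gamma$. The claim follows.

Set $M=\mathfrak b^{-1}\Gamma$, so that $M^\#=\Gamma$. By the definition of the different,
$$\{v:\phi(v,M)\subset\mathbb Q[s]\}=\{v:\eta\,v\cdot M\subset\mathfrak d^{-1}\}=\mathfrak b^{-1}M^\#=M.$$
Thus $M$ is a free $\mathbb Q[s]$-module of rank $4d$, and the Gram matrix $G(s)$ of $\phi$ in any basis is polynomial with nonzero constant determinant. Moreover, $M$ is stable under $O$ and under right multiplication by $\mathbb H$.

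**Step 2.** *Positivity.* Let $v\in M$. For all but finitely many real $s_0$,
$$\phi(v,v)(s_0)=\sum_{P\in X(\mathbb C),\ s(P)=s_0}\eta(P)\;v(P)\cdot v(P).$$
By Lemma 1 all these points are real, and by Lemma 5(i) the sum is nonnegative. By continuity, $\phi(v,v)\ge0$ on $\mathbb R$. Applying this to rational combinations of the basis vectors gives $G(s_0)\succeq0$ for every real $s_0$. Since $\det G$ is a nonzero constant, $G(s_0)\succ0$.

**Step 3.** *An orthonormal basis.* By Lemma 6, we may choose the basis so that $G$ is constant and positive definite. Its $\mathbb Q$-span $M_0$ consists exactly of the $v\in M$ for which $\phi(v,v)$ is constant. By (4), $M_0$ is a right vector space over $\mathbb H$, necessarily of dimension $d$.

Take $0\ne v\in M_0$. Lagrange's four squares theorem gives $\xi\in\mathbb H$ with $|\xi|^2=1/\phi(v,v)$. Put $v_1=v\xi$. By (4), the vectors $v_1,v_1\mathbf i,v_1\mathbf j,v_1\mathbf k$ are orthonormal, and their orthogonal complement in $M_0$ is stable under $\mathbb H$. By induction we obtain an orthonormal $\mathbb Q[s]$-basis
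$$v_l,\ v_l\mathbf i,\ v_l\mathbf j,\ v_l\mathbf k\qquad(l=1,\dots,d)$$
of $M$.

**Step 4.** *The matrix.* Since $p$ is monic, $\theta\in O$. Let $A(s)$ be the matrix of multiplication by $-\theta$ on $M$ in this basis. This operator is self-adjoint for $\phi$, so $A(s)$ is symmetric. It commutes with right multiplication by $\mathbb H$, so $A(s)$ is the real form of a Hermitian matrix over $\mathbb H[s]$. Multiplication by $\theta$ has characteristic polynomial $p$ on $F$, hence $p^4$ on $F^4$. This is the required identity.

Finally, if $p$ has total degree $d$, its zeros grow at most linearly as $|s|\to\infty$. The norm of a real symmetric matrix is its spectral radius, so the entries of $A(s)$ also grow at most linearly. ∎

Apply Theorem 1 to $p(s,\mu)=h(1,s,\mu)$ and homogenize in degree $4d$. This gives the rational form of the Lax conjecture.

**Corollary 1.** *For every hyperbolic form $h\in\mathbb Q[x,y,z]$ of degree $d$, there are $A,C\in\mathcal S^{4d}(\mathbb Q)$ with $h^4=\det(xA+yC+zI)$.*

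To see the strength of Theorem 1, take $p=\mu^2-f(s)$, where $f\in\mathbb Q[s]$ is nonnegative on $\mathbb R$. The Hermitian matrix has trace zero, so it has the form
$$\begin{pmatrix}f_0&\xi\\ \bar\xi&-f_0\end{pmatrix},\qquad f_0\in\mathbb Q[s],\ \xi\in\mathbb H[s].$$
Hence $f=f_0^2+|\xi|^2$ is a sum of five squares in $\mathbb Q[s]$. This is Pourchet's theorem [17], which is thus the case $d=2$.

We now show that the exponent is exact.

**Theorem 2.** *Let $p=\mu^2-s^2-7$ and $r\ge1$. There is a symmetric matrix $A(s)$ over $\mathbb Q[s]$ with $\det(A(s)+\mu I)=p^r$ if and only if $4\mid r$. Consequently, an exponent $r$ works for all real rooted $p$ over $\mathbb Q$, or for all hyperbolic $h$ over $\mathbb Q$, exactly when $4\mid r$.*

*Proof.* Multiples of four are obtained from Theorem 1 by block diagonal sums.

Conversely, such a matrix has order $2r$ and eigenvalues $\pm\sqrt{s^2+7}$. As in Step 4, it has the form $A+sC$. Symmetry gives $(A+sC)^2=(s^2+7)I$, so
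$$A^2=7I,\qquad C^2=I,\qquad AC=-CA.$$
The rational matrix $J=AC$ therefore satisfies $J^T=-J$ and $J^2=-7I$.

Since $-7\equiv1\pmod8$, the number $-7$ is a square in $\mathbb Q_2$. Thus $\mathbb Q_2^{2r}$ is the direct sum of the two eigenspaces of $J$. If $Jv=\lambda v$ and $Jw=\lambda w$, then $\lambda v^Tw=(Jv)^Tw=-\lambda v^Tw$, so $v^Tw=0$. Both eigenspaces are totally isotropic. Hence the sum of $2r$ squares is zero in the Witt group of $\mathbb Q_2$. The form $\langle1\rangle$ has order $8$ in that group [10, Chapter VI], so $8\mid2r$.

For forms, use $h=z^2-y^2-7x^2$. ∎

We can now answer the question about regions. A polynomial $q$ on $\mathbb R^2$ is *real zero* at $e$ if $q(e)\ne0$ and $t\mapsto q(e+tv)$ has only real zeros for every $v\in\mathbb R^2$. Its *region* $W_e(q)$ is the closure of the connected component of $e$ in $\{q\ne0\}$.

**Theorem 3.** *Let $W\subsetneq\mathbb R^2$ have nonempty interior. The following are equivalent.*

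*(i) $W=W(A,B,C)$ for some rational symmetric matrices $A,B,C$.*

*(ii) $W=W_e(q)$ for some $q\in\mathbb Q[s,\mu]$ that is real zero at a point $e\in\mathbb Q^2$.*

*If they hold, the least order $n$ in (i) and the least degree $d$ in (ii) satisfy $d\le n\le4d$.*

*Proof.* Write $L(s,\mu)=A+sC+\mu B$, and suppose first that $L(e)\succ0$. Then $\det L$ is real zero at $e$, because symmetric matrices have real eigenvalues. The convex set $\{L\succ0\}$ is open and closed in $\{\det L\neq0\}$, and its closure is $\{L\succeq0\}$. Therefore
$$W(A,B,C)=W_e(\det L).\tag{5}$$

Assume (i), and choose a rational interior point $e$ of $W$. If $L(e)v=0$, the affine function $v^TLv$ is nonnegative near $e$ and vanishes at $e$, so it is identically zero. Then $Lv=0$ on $W$, and hence everywhere. Restricting $L$ to a rational complement of $\ker L(e)$ makes $L(e)$ positive definite without changing $W$. Now (5) gives (ii) and $d\le n$.

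Assume (ii), with $\deg q=d$. The rational form
$$h(x,y,z)=z^d\,q\big(e+z^{-1}(x,y)\big)/q(e)$$
is hyperbolic. By Corollary 1, there are $A_1,A_2\in\mathcal S^{4d}(\mathbb Q)$ such that
$$L(s,\mu)=I+(s-e_1)A_1+(\mu-e_2)A_2$$
has determinant $(q/q(e))^4$. By (5), this gives (i) and $n\le4d$. ∎

For example, the disc $s^2+\mu^2\le2-\sqrt2$ is swept out by a rational pencil, since it is the region of $(2-s^2-\mu^2)^2-2$ at the origin. The disc $s^2+\mu^2\le2+\sqrt2$ is not. A rational polynomial that vanishes on its boundary also vanishes on the smaller circle.

## 3. Application to the GTRS

Consider first the trust region subproblem, where $B=I$, $b=0$ and $c=-1$, with a matrix $A(s)$ over $\mathbb Q[s]$. Its multiplier lies in $I_\succeq(A(s),I)=[\alpha(s),\infty)$. By Theorem 1, the thresholds $\alpha(s)$ that occur are exactly the largest zeros of the real rooted polynomials over $\mathbb Q$. A polynomial of degree $d$ in $\mu$ needs at most $4d$ variables.

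A moving interval also solves a single GTRS. Suppose that (1) is strictly feasible and that $\lambda^*$ is finite. By the S-lemma [16], $s\le\lambda^*$ if and only if some $\mu$ satisfies
$$\begin{pmatrix}A+\mu B&a+\mu b&0\\(a+\mu b)^T&\mu c-s&0\\0&0&\mu\end{pmatrix}\succeq0.$$
So $\lambda^*$ is the largest $s$ for which the interval of this pencil is nonempty.

The method of [15] computes one fixed interval and uses bisection when the multiplier is interior. We show that this iteration cannot be replaced by finitely many further fixed intervals. We need the known fact that a semidefinite pencil has real eigenvalues.

**Lemma 7** (cf. [12])**.** *Let $K\subset\mathbb R$ be a field and $A,B\in\mathcal S^n(K)$. Every finite endpoint $\alpha$ of a nonempty interval $I_\succeq(A,B)$ is a zero of a nonzero polynomial over $K$ with only real zeros.*

*Proof.* After a congruence over $K$, we may delete the common kernel of $A$ and $B$. Put $P=A+\alpha B\succeq0$. Suppose that $(A+zB)v=0$ with $z\notin\mathbb R$ and $v\in\mathbb C^n$. From $v^*Pv+(z-\alpha)v^*Bv=0$ we get $v^*Bv=v^*Pv=0$. Hence $Pv=0$, then $Bv=Av=0$, and finally $v=0$.

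Thus $\det(A+zB)$ has no nonreal zero. It vanishes at $\alpha$, since otherwise $P\succ0$ and $\alpha$ would be an interior point. ∎

Call a real number *reachable* if it lies in the last field of a tower
$$\mathbb Q=K_0\subset K_1\subset\dots\subset K_r\subset\mathbb R,$$
where each $K_{j+1}$ is obtained from $K_j$ by adjoining a finite endpoint of the interval of a pencil over $K_j$. The pencils may have any order, and their intervals may be singletons.

The next proof is in the style of the classical *casus irreducibilis*. See [1] for other Galois obstructions to exact computation.

**Theorem 4.** *Neither the optimal multiplier nor the optimal value of*
$$\min\{x_2^2+2x_1+4x_2:\ x_1^2+x_2^2\le1\}$$
*is reachable.*

*Proof.* The optimality conditions [14] give $x=-(1/\mu,\,2/(\mu+1))$, with $\mu>0$ and
$$\frac1{\mu^2}+\frac4{(\mu+1)^2}=1.$$
This equation has one solution in $(0,\infty)$, one in $(-\infty,-1)$, and none in $(-1,0)$. So the multiplier $\mu^*$ is one of exactly two real zeros of
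$$Q(\mu)=\mu^4+2\mu^3-4\mu^2-2\mu-1.$$

The polynomial $Q$ has no rational zero. Its resolvent cubic $y^3+4y^2+16$ becomes $8(t^3+2t^2+2)$ for $y=2t$, so it is irreducible by Eisenstein's criterion. The Galois group of $Q$ therefore contains a $3$-cycle and fixes no zero, so it contains $A_4$. Complex conjugation acts as a transposition. Hence the group is $S_4$.

Suppose that $\mu^*$ is reachable. By Lemma 7, adjoining all zeros of the relevant polynomial at each step gives a tower
$$\mathbb Q=L_0\subset\dots\subset L_r\subset\mathbb R$$
with each $L_{j+1}/L_j$ Galois and $\mu^*\in L_r$. Let $G_j$ be the Galois group of $Q$ over $L_j$. Then $G_{j+1}$ is normal in $G_j$. It contains the transposition given by complex conjugation, because $L_{j+1}$ is real. A normal subgroup of $S_4$ that contains a transposition is $S_4$, so $G_r=S_4$ by induction. This contradicts $\mu^*\in L_r$.

Finally,
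$$\lambda^*=-\frac1{\mu^*}-\frac4{\mu^*+1}-\mu^*.$$
This number is irrational, since otherwise $\mu^*$ would satisfy a rational cubic equation. The subgroup $S_3$ is maximal in $S_4$, so no field lies strictly between $\mathbb Q$ and $\mathbb Q(\mu^*)$. Hence $\mathbb Q(\lambda^*)=\mathbb Q(\mu^*)$, and $\lambda^*$ is not reachable either. ∎

## 4. Conclusion and remarks

Every real rooted polynomial over $\mathbb Q$ describes the eigenvalues of a rational symmetric family, once each eigenvalue is repeated four times. No smaller multiplicity works for all polynomials. As a result, the region of any rational hyperbolic plane curve of degree $d$, singular or not, is swept out by the positive semidefinite interval of a rational pencil of order $4d$. This is below the order $d(d+1)/2$ of [9] for every $d\ge8$.

Three points remain open. First, Theorem 2 concerns Lax's normalization, in which the coefficient of $z$ is the identity. If any rational positive definite coefficient is allowed, exponent one still fails [9, Example 2.12], but we do not know whether exponent two always suffices. Second, we have not determined the best constant in the bound $n\le4d$ of Theorem 3, where extra factors in the determinant are permitted. Third, the approximation in Lemma 5 gives no bound on the heights of the matrix entries.
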